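# LiftSLAM: Near-Kalman Accuracy in Amortized Time $T^\delta$ for Linear SLAM with Boundedly Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

With FastSLAM 2.0, Montemerlo et al. [14] argued that a SLAM algorithm needs no full covariance matrix to converge. This paper shows that it needs none to be nearly as accurate as the Kalman filter at every step. We consider linear Gaussian SLAM with $N$ landmarks, $T$ steps, known data association, polynomially bounded parameters, and any route that does not depend on the estimates. The noise covariances may change and rotate freely, subject to a fixed bound on their condition numbers. For all fixed $\varepsilon,\delta>0$, our randomized algorithm takes amortized time $O(T^\delta)$ per step and memory $O(NT^\delta)$. It estimates any requested relative position with an error covariance at most $1+\varepsilon$ times that of the Kalman filter. The main tool replaces a network with matrix weights by a small bank of directed networks with scalar weights.

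## 1 Introduction

In simultaneous localization and mapping (SLAM), a vehicle estimates its own position and those of $N$ landmarks from noisy relative measurements. For linear Gaussian models the Kalman filter computes the exact posterior [6], but it needs time and memory quadratic in $N$. A central goal of the field has been to keep its accuracy at a much lower cost [8].

One family of methods prunes the posterior to keep it sparse [15; 18]. These methods come with no bound, valid for all routes, on the accuracy that is lost. A second family factors the posterior along a tree [9; 11]. It is fast when the map has small separators, which an arbitrary route need not provide.

FastSLAM 2.0 [14] takes constant time per step when run with one particle. Its convergence statement concerns the expected map after infinitely many sightings, and at finite times the error can be large. Suppose that a vehicle with unit noise sees landmarks $1,\dots,N$ in turn and then sees landmark 1 again. The Kalman filter now knows $\theta_N-\theta_1$ with variance at most 3 per coordinate. A single particle keeps its old estimate of $\theta_N$, which rests on data that determine this difference only with variance $N+1$.

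This paper gives an algorithm, *LiftSLAM*, that stays within a factor $1+\varepsilon$ of the Kalman filter throughout the run. It works in the linear model of [14], under the assumptions of Section 2. On runs of length polynomial in $N$, it needs amortized time $O(N^\delta)$ per step and memory $O(N^{1+\delta})$, for any fixed $\delta>0$. No assumption is made on the topology of the map.

The closest earlier work is on dynamic graph algorithms. With isotropic noise, Kalman variances are effective resistances in a network [2]. Durfee et al. [7] maintain resistances by representing Schur complements through random walks, and Chen et al. [4] arrange such complements in a hierarchy. We use both ideas. A recent preprint [10] obtains a hierarchy in which each level passes on only polylogarithmically many changes per update. It thereby maintains resistances in growing undirected networks in subpolynomial amortized time. We claim no novelty for that scalar case.

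The model of [14], however, has a covariance *matrix* at each step, and the error ellipse of a real sensor turns with the bearing. Ignoring this loses a fixed factor. For example, averaging two readings with covariances $\mathrm{diag}(1,\kappa)$ and $\mathrm{diag}(\kappa,1)$ gives $(1+\kappa)^2/4\kappa$ times the optimal variance. The scalar methods also do not carry over directly. Eliminating a pose whose three links have precisions $C_1,C_2,C_3$ creates blocks such as $C_1(C_1+C_2+C_3)^{-1}C_2$. These need not be symmetric, and they describe neither measurements nor transition probabilities.

Our main contribution removes this obstacle. We show that all marginals of the matrix-weighted network are approximated by one fixed linear combination of marginals of directed scalar networks. We then show how to maintain these marginals with few changes, and that the resulting estimates are accurate as well as their covariances. To our knowledge, no comparable guarantee was known for noise covariances that do not commute.

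## 2 Linear SLAM

Poses $s_t$ and landmarks $\theta_1,\dots,\theta_N$ lie in $\mathbb R^d$. As in [14],

$$s_t=s_{t-1}+u_t+\xi_t,\qquad z_t=\theta_{n_t}-s_t+\xi'_t, \tag{1}$$

where the noises are independent centered Gaussians with covariances $P_t$ and $R_t$.

A run has $T\ge N$ steps, with $T$ and $N$ known. A step is either an *update*, which supplies $u_t,z_t,n_t,P_t,R_t$, or a *query*. A query names two points among the current pose and the landmarks seen so far, and asks for their difference. Priors are flat. Absolute positions are differences to one landmark of known location. We assume the following.

- **(A1)** Every $P_t$ and $R_t$ has condition number at most $\kappa$.
- **(A2)** Their eigenvalues lie in $[T^{-c_0},T^{c_0}]$. The initial pose, the controls and the landmarks have norm at most $T^{c_0}$.
- **(A3)** The controls, data associations, covariances and queries are fixed in advance, although they are revealed one step at a time.

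Assumption (A1) concerns each matrix separately, so motion noise may be far larger than measurement noise. Operations on real numbers have unit cost.

The data form a graph on the poses and landmarks. Each update adds two edges. An edge $e=uv$ carries a reading $y_e$ of $x^*_u-x^*_v$ with precision matrix $C_e$, where $x^*$ lists the true positions. Let $L_{uv}=(1_u-1_v)(1_u-1_v)^\top$. Summing over the edges present at step $t$, put

$$\mathcal A_t=\sum_e C_e\otimes L_e,\qquad \mathcal L_t=\sum_e\|C_e\|\,L_e . \tag{2}$$

We let a scalar Laplacian $L$ also stand for $I_d\otimes L$. Then $\mathcal L_t/\kappa\preceq\mathcal A_t\preceq\mathcal L_t$. Up to translation, the posterior mean is

$$\mu_t=\mathcal A_t^+\sum_{e=uv}C_ey_e\otimes(1_u-1_v). \tag{3}$$

Call $q$ a *contrast* if it is orthogonal to all translations. The Kalman error $q^\top(\mu_t-x^*)$ of a contrast has mean zero and variance $q^\top\mathcal A_t^+q$.

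## 3 Marginalization and Random Walks

The numbers $d,\kappa,c_0,\varepsilon,\delta$ are constants. The notation $\tilde O$ hides powers of $\log T$, whose exponents may depend on these constants. "With high probability" means with failure probability at most $T^{-C}$, for any desired $C$. Put $\Lambda=\lceil\log^2T\rceil$.

For $U\succeq0$ let $\|f\|_U^2=f^\top Uf$. For a matrix $M$, let $\|M\|_U$ be the least $a$ such that $|f^\top Mg|\le a\|f\|_U\|g\|_U$ for all $f,g$. We write $M\approx_\vartheta U$ for $e^{-\vartheta}U\preceq M\preceq e^\vartheta U$. Matrices on a subset of the vertices are padded with zeros.

Marginalizing onto a nonempty set $K$ of *terminals*, with complement $F$, gives the Schur complement

$$\mathrm{Sc}(M,K)=M_{KK}-M_{KF}M_{FF}^{-1}M_{FK}.$$

For symmetric $U$, its quadratic form is the minimum of $\|f\|_U^2$ over extensions from $K$. It preserves $q^\top U^+q$ for contrasts supported on $K$. Also $\|M\|_U=\|M\|_{\mathrm{Sc}(U,K)}$ when $M$ is supported on $K$.

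Let $H$ be the harmonic extension from $K$, defined by $(MHf)_F=0$. Let $\check H$ be the harmonic extension for $M^\top$, and let $G=M_{FF}^{-1}$. Block elimination gives

$$\mathrm{Sc}(M+Y,K)=\mathrm{Sc}(M,K)+\check H^\top(Y-YGY+YGYGY-\cdots)H, \tag{4}$$

provided the Neumann series for $(M+Y)_{FF}^{-1}$ converges.

An *Eulerian Laplacian* has the form $(Ef)(u)=\sum_vc_{uv}(f(u)-f(v))$. Here the rates $c_{uv}$ are nonnegative, and each vertex $u$ has the same total rate $c_u$ in and out. Its symmetric part $U$ is an undirected Laplacian, with effective resistances $r(u,v)=\operatorname{tr}(U^+L_{uv})$. The random walk moves from $u$ to $v$ with probability $c_{uv}/c_u$, and the reversed walk does so with probability $c_{vu}/c_u$.

An *excursion* is a walk whose ends, and only its ends, lie in $K$. Its weight is the product of its rates divided by the product of $c_v$ over its interior visits. For connected $E$, the matrix $\mathrm{Sc}(E,K)$ is the Eulerian Laplacian whose rate from $u$ to $w$ is the total weight of the excursions from $u$ to $w$.

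Let $\bar c$ denote the rates of $\mathrm{Sc}(E,K\cup\{v\})$. Eliminating $v$ shows that

$$\mathrm{Sc}(E,K\cup\{v\})-\mathrm{Sc}(E,K)=\sum_{u,w\in K}\frac{\bar c_{uv}\bar c_{vw}}{\bar c_v}\,(1_v-1_u)(1_v-1_w)^\top. \tag{5}$$

The coefficient is the weight of the excursions from $u$ to $w$ that visit $v$, as one sees by splitting them at their first and last visits to $v$. We call $(1_v-1_u)(1_v-1_w)^\top$ a *corner*. It equals the Laplacian of the directed triangle $u\to v\to w\to u$ minus $L_{uw}$.

We use three known results. The first two are algorithms that succeed with high probability.

**(F1)** [12; 17] An undirected Laplacian system with $m$ edges can be solved to relative error $T^{-C}$ in time $\tilde O(m)$. After preprocessing in time $\tilde O(m)$, estimates $\hat r(u,v)\in[r(u,v),2r(u,v)]$ are available for all pairs, in time $\tilde O(1)$ each.

**(F2)** [5; 16] Let $E$ be a connected Eulerian Laplacian with $m$ edges. Suppose each vertex of $F$ sends at most half its rate into $F$ and receives at most half from $F$. In time $\tilde O(m\gamma^{-O(1)})$ one can compute an Eulerian Laplacian on $K$ with $\tilde O(|K|\gamma^{-O(1)})$ edges that is within $\gamma$ of $\mathrm{Sc}(E,K)$. The norm is that of the symmetric part of $\mathrm{Sc}(E,K)$. The set $F$ may be empty.

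**(F3)** [19] Let $Y_i$ be independent random matrices of dimension $T^{O(1)}$ and norm at most $1/\lambda$. Suppose $\sum\mathbb E\,Y_iY_i^\top$ and $\sum\mathbb E\,Y_i^\top Y_i$ have norm at most $g/\lambda$, where $g\ge1$. For $\gamma\le1$, the sum $\sum Y_i$ is within $\gamma$ of its mean except with probability $T^{O(1)}e^{-\Omega(\lambda\gamma^2/g)}$.

## 4 LiftSLAM

LiftSLAM repeatedly replaces its problem by an approximate marginal on fewer vertices, shrinking it by about a factor $b=\lceil T^{\delta_0}\rceil$. The constant $\delta_0$ and an accuracy constant $\eta$ are fixed in the proof of the theorem.

The following class of problems survives this operation. A *tame pair* $(A,L)$ consists of a connected undirected Laplacian $L$, with nonzero eigenvalues between $T^{-O(1)}$ and $T^{O(1)}$, and a symmetric matrix $A$ such that

$$\frac{L}{2\kappa}\preceq A\preceq\frac{3L}2,\qquad A=\sum_jB_j\otimes E_j,\qquad\|E_j\|_L=\tilde O(1). \tag{6}$$

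The $B_j$ are the $2d^2$ matrices with a single nonzero entry $\pm1$. The *terms* $E_j$ are explicitly stored Eulerian Laplacians. The *size* of the pair counts the vertices and the edges of $L$ and of the terms. Splitting the entries of the $C_e$ by sign shows that $(\mathcal A_t,\mathcal L_t)$ is tame.

Sections 4.1–4.3 describe one *reduction*. It takes a tame pair on a vertex set $V$, and receives requests that certain vertices become terminals. It maintains a sparse tame pair that approximates both Schur complements.

### 4.1 Lifting the Network

For complex $\zeta\ne0$ with $|\arg\zeta|\le\pi/6$, let $Q(\zeta)$ be the Eulerian Laplacian on $\mathbb Z_3$ with rates $\operatorname{Re}\zeta/3\mp\operatorname{Im}\zeta/\sqrt3$ for the moves $\pm1$. Its eigenvalues on $1,\chi,\bar\chi$ are $0,\zeta,\bar\zeta$, where $\chi(\omega)=e^{2\pi\mathrm i\omega/3}$.

Let $p\ge1$ be bounded by a constant and let $\Omega=\mathbb Z_3^{p-1}$. A *lift* is an Eulerian Laplacian on the *states* $V\times\Omega$ of the form

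$$\mathcal E=L\otimes I+I\otimes\sum_{i=1}^{p-1}Q_i(\zeta_i)+\sum_{i=1}^p\sigma_i\,E_i\otimes X_i. \tag{7}$$

Here $Q_i$ acts on coordinate $i$ of $\Omega$, each $E_i$ is a term or $L$, the $\sigma_i$ are nonnegative, and the $X_i$ are diagonal zero-one matrices. Put $Jf=f\otimes\mathbf 1/\sqrt{|\Omega|}$.

Lemma 1 constructs a bank of $\tilde O(1)$ lifts $\mathcal E_l$, one of which is $L$ itself, and real $d\times d$ matrices $a_l$, such that for every nonempty $K$

$$\Big\|\mathrm{Sc}(A,K)-\sum_la_l\otimes J^\top\mathrm{Sc}(\mathcal E_l,K\times\Omega_l)J\Big\|_L\le\frac{\eta}{4\kappa}. \tag{8}$$

The matrices in the expansion (4) do not commute. The direction in which a walk tends to turn around the 3-cycles is what lets scalar networks distinguish their orders.

### 4.2 Choosing the Terminals

The initial set $K_0$ contains one fixed vertex, and every other vertex independently with probability $1/b$. Let $D=b\Lambda$.

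A *source* $x$ consists of a lift, a starting state, and a direction (forward or reversed). Its *trail* lists the vertices of $V$ that the walk visits before reaching $K_0\times\Omega$, in order of first visit and up to at most $D$ entries. A walk is *long* if its trail has $D$ entries.

The *live part* of a trail is the part before its first vertex in $K$. Let $\psi_x(v,K)$ be the probability that $v$ is in the live part. Making such a vertex a terminal *cuts* the trail.

A bad order of requests could cut the same trails many times. We prevent this by adding extra terminals, chosen by multiplicative reweighting in the spirit of [20]. Sources carry weights $\alpha_x$ and vertices carry weights $\beta_y$. Both families start out uniform with total 1. A requested vertex $v\notin K$ is *promoted* as follows.

1. Each source $x$ *rings* independently with probability $1-e^{-\psi_x(v,K)}$. Then $v$ joins $K$.
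2. The weight of each ringing source is multiplied by $1+\Lambda^{-4}$. At most one source is chosen, each with probability equal to its increase in weight.
3. If a source is chosen, a fresh trail, the *probe*, is drawn from it. The vertex weights on its live part are multiplied by $1+1/(4\Lambda)$. At most one vertex is chosen, each with probability equal to its increase in weight. That vertex is promoted next.

The procedure fails if the increases in step 2 would sum to more than 1, or if the live part of a probe has weight above $2\Lambda$.

To implement step 1, draw in advance a Poisson(1) number of trails for each source and each index $j\le D$. A trail with index $j$ rings its source when it is cut for the $j$-th time. The pairs (trail, index) that would ring at a given promotion form a set of intensity $\psi_x(v,K)$. This set is determined by the past and is disjoint from all earlier such sets. The rings therefore have the stated conditional law.

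### 4.3 Sampling the Marginals

For each lift we first approximate $\mathrm{Sc}(\mathcal E,K_0\times\Omega)$ by repeated use of (F2). When a vertex is promoted, its states become terminals one at a time. The resulting corners (5) are sampled with fresh randomness, as follows.

Merge parallel edges and order the edges by increasing rate. Let $D'=2|\Omega|D$ and $\rho=8\lambda D'^2$, where $\lambda=\tilde O(1)$ is chosen in Lemma 4. For each edge $e$ draw $\rho$ independent *samples*. A sample consists of a reversed walk from the tail of $e$, a forward walk from its head, and a *ticket* uniform in $[0,1]$. Samples with a long walk are discarded.

Stop both walks at the current terminals, say at $u$ and $w$. The sample is *valid* if the reversed walk uses only edges after $e$ in the order, and the forward walk uses no edge before $e$.

Suppose that a state $v$ on the stopped sample becomes a terminal, and that this is the $i$-th such event for the sample. Put $\hat r=\hat r(u,v)+\hat r(v,w)$. We add the corner $(1_v-1_u)(1_v-1_w)^\top$ with coefficient $1/(\lambda\hat r)$ if the sample was valid just before the event and its ticket lies in

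$$\Big[\frac{i-1}{D'},\ \frac{i-1}{D'}+\frac{\lambda c_e\hat r}{\rho}\Big). \tag{9}$$

Substituting these approximations into the sum in (8), and taking the symmetric part, defines $\tilde A$.

We also maintain an undirected network $\tilde L$, using the samples of the lift $L$. A currently valid sample with ends $u\ne w$ contributes an edge of conductance $1/(2\lambda\hat r(u,w))$ if its ticket is below $\lambda c_e\hat r(u,w)/\rho$. An edge of $L$ between two terminals may be *retired*, which removes its samples from $\tilde L$.

### 4.4 The Hierarchy

A *job* is a sequence of steps. At step $t$ it has a tame pair $(A_t,L_t)$ on a growing set $V_t$, a contrast $f_t$, and possibly a query. Its solution is $x_t=A_t^+f_t$. The terms change only by the addition of Eulerian Laplacians, while $L_t$ may also lose edges. The size of a job is its initial size plus the number of steps and of listed changes.

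A job with size bound $m$ is divided greedily into *epochs*. After its first step, an epoch contains at most $k=\lceil m/b\rceil$ steps and changes. Hence there are at most $b+1$ epochs.

At the first step $\tau$ of an epoch, we compute $x_\tau$ and start a reduction of $(A_\tau,L_\tau)$. During the epoch we request each vertex of $V_\tau$ that a change or a query touches. The epoch defines a *child job* on $K\cup(V_t\setminus V_\tau)$:

$$A'_t=\tilde A+(A_t-A_\tau),\qquad f'_t=\tilde Ax_\tau+(f_t-f_\tau). \tag{10}$$

Edges of $L_\tau$ that have changed are retired. The network $L'_t$ consists of $\tilde L$ and the current versions of all new or changed edges.

Queries are passed to the child. At depth $h=\lceil1/\delta_0\rceil+1$, the estimate and its covariance are read from $A_t^+f_t$ and $A_t^+$ by Gaussian elimination.

### 4.5 Forgetting Old Poses

The run is divided into blocks of $N$ steps. Past blocks are stored as *summaries*, which are merged as in [3].

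To summarize a tame pair $(A,L)$ with vector $f$, run a reduction and request the landmarks in it and its first and last pose. Keep $(\tilde A,\tilde L)$ and the vector $\tilde AA^+f$. Each finished block is summarized. Whenever $b$ summaries cover equally many blocks, they are replaced by a summary of their sum.

Each block is processed as one job. The job starts from the sum of the stored summaries, and each new edge adds its contributions to the sums in (2) and (3).

## 5 Accuracy and Cost

The following theorem is proved in the appendix.

**Theorem.** *Fix $d,\kappa,c_0$, $\varepsilon\in(0,1)$ and $\delta>0$. Consider any linear SLAM run satisfying (A1)–(A3). With probability at least $1-1/T$ over its own random choices, LiftSLAM has both of the following properties.*

*(i) It uses total time $O(T^{1+\delta})$ and memory $O(NT^\delta)$.*

*(ii) It answers every query, before seeing the next step, with an estimate $\hat y$ and a matrix $\hat\Sigma$ such that*

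$$\mathbb E\,(\hat y-\bar y)(\hat y-\bar y)^\top\preceq\varepsilon\Sigma,\qquad\mathbb E\,(\hat y-y^*)(\hat y-y^*)^\top\preceq(1+\varepsilon)\Sigma,$$

$$(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma.$$

*Here $y^*$ is the true difference, $\bar y$ and $\Sigma$ are its Kalman estimate and covariance at that step, and expectations are over the motion and measurement noise.*

Each query is measured against its own Kalman covariance. Two nearby landmarks are therefore placed accurately relative to each other, even when both are poorly located in the global frame. A loop closure takes effect along the whole loop by the next query. The reported uncertainty is also nearly correct, whereas FastSLAM has been observed to underestimate its own [1].

## 6 Discussion

Montemerlo et al. [14] challenged the view that convergence requires the full covariance matrix. Under (A1)–(A3), near-optimal accuracy at finite times does not require it either, whatever the shape of the map.

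The result is asymptotic. The hidden powers of $\log T$ grow very quickly with $\kappa$, $1/\varepsilon$ and $1/\delta$, and we do not propose the algorithm for practical use in this form. The time bound is amortized. Unknown headings, unknown data associations, and routes chosen in response to the estimates are not covered.

Removing (A1) appears difficult. With arbitrary semidefinite weights $C_e$, solving systems of the form (2) is as hard as solving general linear systems [13].

## Appendix

We assume that $T$ is large, since otherwise the Kalman filter can be used. Reductions are nested only a constant number of times, so all polylogarithmic bounds remain polylogarithmic. All union bounds are over $T^{O(1)}$ events.

**Lemma 1.** *For a tame pair one can construct $\tilde O(1)$ lifts, and matrices $a_l$ of norm $\tilde O(1)$, that satisfy (8) for every nonempty $K$. Each lift $\mathcal E$, with symmetric part $U$, satisfies*

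$$\|\mathcal E-U\|_U\le3/\Lambda,\qquad\|Jf\|_U^2\le2\|f\|_L^2. \tag{11}$$

**Proof.** Let $H$ be the harmonic extension for $L$, and let $G(\zeta)=(L_{FF}+\zeta)^{-1}$. For $\operatorname{Re}\zeta\ge0$, the matrix $L_{FF}^{1/2}G(\zeta)L_{FF}^{1/2}$ is a contraction. Hence $\|MG(\zeta)M'\|_L\le\|M\|_L\|M'\|_L$. Also $\|H^\top MH\|_L\le\|M\|_L$.

*Expansion into words.* Apply (4) with $M=L$ and $Y=A-L$. Since $\|Y\|_L\le1-1/(2\kappa)$, a constant number of summands leaves an error of at most $\eta/(8\kappa)$. Expand $Y$ by (6). It then suffices to approximate, to any given constant accuracy, each of constantly many *words*

$$W=H^\top E_1G(0)E_2\cdots G(0)E_pH.$$

Here each $E_i$ is a term or $L$, and $\|E_i\|_L\le\Gamma$ with $1\le\Gamma=\tilde O(1)$.

*Producing all orders.* Let $\Phi(\zeta,\sigma)=J^\top\mathrm{Sc}(\mathcal E,K\times\Omega)J$. For now, allow complex $\sigma_i$ and complex diagonal $X_i$ of norm at most 1. Apply (4), with $M$ the first two summands of (7). The harmonic extension of $Jf$ is $JHf$, for both $M$ and $M^\top$.

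Write $\chi_i(\omega)=\chi(\omega_i)$. On the character $\prod_i\chi_i^{k_i}$, with $k_i\in\{0,\pm1\}$, the inverse of the nonterminal block of $M$ acts as

$$G\Big(\sum_{k_i=1}\zeta_i+\sum_{k_i=-1}\bar\zeta_i\Big).$$

Therefore $\Phi$ is holomorphic in $\sigma$ for $|\sigma_i|\le1/(2p\Gamma)$, and $\|\Phi\|_L\le2$ there.

Take $X_i=\chi_{i-1}\bar\chi_i$, with $\chi_0=\chi_p=1$, so that $\prod_iX_i=1$. The coefficient of $\sigma_1\cdots\sigma_p$ in $\Phi$ is then

$$(-1)^{p-1}\sum_\pi W_\pi(\zeta),\qquad W_\pi=H^\top E_{\pi_1}G(\cdot)E_{\pi_2}\cdots G(\cdot)E_{\pi_p}H, \tag{12}$$

where $\pi$ runs over all permutations. At each factor $G(\cdot)$, the character is the product of the $X_j$ for the $E_j$ to its right. So coordinate $i$ contributes only at the factors between $E_i$ and $E_{i+1}$, and there is at least one such factor. It contributes $\zeta_i$ if $E_i$ stands to the left of $E_{i+1}$, and $\bar\zeta_i$ otherwise.

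*Selecting one order.* Fix all but one variable in the closed right half-plane, and let $Z(\zeta)$ be $W_\pi$ as a function of the remaining one. We have just seen that $Z$ is holomorphic or antiholomorphic. The spectrum of $L_{FF}$ lies between $T^{-O(1)}$ and $T^{O(1)}$, so

$$\|Z\|_L\le\Gamma^p,\qquad\|Z(\zeta)-Z(0)\|_L\le T^{O(1)}|\zeta|,\qquad\|Z(\zeta)\|_L\le T^{O(1)}/\operatorname{Re}\zeta. \tag{13}$$

With $\varphi=1/\Lambda$, define

$$\mathcal IZ=\frac{Z(0)}2-\frac1{4\mathrm i\varphi}\int_0^\infty\big(Z(re^{\mathrm i\varphi})-Z(re^{-\mathrm i\varphi})\big)\frac{dr}r. \tag{14}$$

If $Z$ is holomorphic, Cauchy's theorem on the sector $|\arg\zeta|\le\varphi$ shows that the integral is $-2\mathrm i\varphi Z(0)$. Thus $\mathcal IZ=Z(0)$. If $Z$ is antiholomorphic, the integral has the opposite sign and $\mathcal IZ=0$.

Apply $\mathcal I$ in each of the $p-1$ variables. This removes $W_\pi$ unless $E_i$ stands to the left of $E_{i+1}$ for every $i$. Only the identity permutation survives, and (12) becomes $(-1)^{p-1}W$.

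*Discretization.* In (14), replace $Z(0)$ by $Z(T^{-C})$ and restrict $r$ to $[T^{-C},T^C]$. By (13), the error is at most $1/T$ for a large constant $C$. By Cauchy's estimate, $Z$ is $O(\Gamma^p)$-Lipschitz in $\log r$ along both rays. A Riemann sum in $\log r$ with $\tilde O(1)$ nodes therefore achieves any inverse polylogarithmic accuracy. The absolute values of its weights sum to $O(\Lambda\log T)$, however fine the mesh. So the $p-1$ applications of $\mathcal I$ can be discretized one after another, with total error as small as required.

The coefficient of $\sigma_1\cdots\sigma_p$ is linear in each $X_i$. It is thus a combination, with weights of modulus 1, of the $|\Omega|^p$ coefficients in which each $X_i$ is the indicator of a point. By Cauchy's estimate, each of these is within $O(\sigma\Gamma^{p+1})$ of

$$\sigma^{-p}\sum_{S\subseteq\{1,\dots,p\}}(-1)^{p-|S|}\,\Phi(\zeta,\sigma1_S).$$

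Choose $\sigma>0$ to be a sufficiently small inverse power of $\log T$, with $p\sigma\Gamma\le1/\Lambda$. Every value of $\Phi$ now comes from a lift. Taking real parts of the weights gives (8). None of these choices depends on $K$.

Finally, $U$ dominates the symmetric part of the first two summands of (7). Hence $\|\mathcal E-U\|_U\le\tan\varphi+p\sigma\Gamma$. Since the $Q_i$ annihilate constants, $\|Jf\|_U^2\le(1+p\sigma\Gamma)\|f\|_L^2$. This proves (11). *qed.*

We next analyze the choice of terminals. A given walk is long with probability at most $(1-1/b)^D\le e^{-\Lambda}$, averaged over $K_0$. By Markov's inequality we may assume that, given $K_0$, this probability is at most $e^{-\Lambda/2}$ for every source. We may also assume $|K_0|=\tilde O(1+|V|/b)$.

**Lemma 2.** *With high probability, the procedure of Section 4.2 does not fail, and each request causes at most $\Lambda$ promotions. Moreover, if $v_1,v_2,\dots$ are the promoted vertices and $K_i=K_0\cup\{v_1,\dots,v_i\}$, then every source $x$ satisfies*

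$$\sum_i\psi_x(v_i,K_{i-1})\le6\Lambda^5.$$

**Proof.** Stop the procedure if it fails. Suppose that successive events have conditional probabilities $p_i$, and that $N_j$ of the first $j$ occur. Then $\exp(\frac12\sum_{i\le j}p_i-N_j)$ is a supermartingale. So, except with probability $e^{-\Lambda/2}$,

$$\sum_{i\le j}p_i\le2N_j+\Lambda\quad\text{for all }j. \tag{15}$$

We use this three times.

First, fix a set $Y$ of vertices. By (15), its weight has grown by at most $\Lambda$ as long as step 3 has chosen no vertex of $Y$. Imagine that a probe is drawn in advance for every source and every promotion number. Each is independent of the history before its use, so the bound applies to all prefixes of all these probes up to that moment. The live part of a probe contains no previously chosen vertex. Its weight is therefore at most $\Lambda+1$, and step 3 does not fail.

The increases in step 3 thus sum to at most $1/2$, which bounds the number of promotions per request. Also $\beta_y\le3\Lambda$ at all times. Hence each vertex lies in the live part of at most $8\Lambda\ln(3\Lambda|V|)\le\Lambda^2$ probes.

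Second, fix $y$. Given the increases $\Delta\alpha_x$ at promotion $i$, a probe is drawn and has $y$ in its live part with probability $\sum_x\Delta\alpha_x\,\psi_x(y,K_i)$. The function $\psi_x(y,K)$ decreases as $K$ grows. So (15) gives, at the start of every promotion,

$$\sum_x\alpha_x\psi_x(y,K)\le1+2\Lambda^2+\Lambda\le3\Lambda^2. \tag{16}$$

A source can ring only if its starting vertex $y$ is not in $K$. Then $\psi_x(y,K)=1$, and (16) gives $\alpha_x\le3\Lambda^2$. The total weight of the ringing sources is thus a sum of independent terms of size at most $3\Lambda^2$. Its mean is at most $3\Lambda^2$, by (16) with $y=v$. By Chernoff's bound, it exceeds $3\Lambda^3$ with probability $O(e^{-\Lambda})$. So step 2 does not fail.

Third, $\alpha_x$ starts at $T^{-O(1)}$ and never exceeds $4\Lambda^2$. Hence $x$ rings at most $\Lambda^5$ times. It rings with probability at least $\psi_x(v_i,K_{i-1})/2$ at promotion $i$, and (15) completes the proof. *qed.*

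The next lemma controls both the variance and the number of the sampled corners. Fix a lift. When the state $v$ becomes a terminal, form the star $\sum_u(\bar c_{uv}+\bar c_{vu})L_{uv}$ from the rates in (5). Let $L_*$ be the sum of these stars over all states added after $K_0\times\Omega$.

**Lemma 3.** *If the conclusion of Lemma 2 holds, then $L_*\preceq\tilde O(1)\,U$.*

**Proof.** We first record a consequence of near symmetry. Suppose $\|M-U\|_U\le a<1$. Let $g$ be $M$-harmonic outside some set, and let $g'$ vanish on that set. Then $g'^\top Mg=0$, so $|g'^\top Ug|\le a\|g\|_U\|g'\|_U$. Hence

$$(1-a)\big(\|g\|_U^2+\|g'\|_U^2\big)\le\|g+g'\|_U^2. \tag{17}$$

Fix $f$. Let $g_i$ be its $\mathcal E$-harmonic extension from the terminal states after $i$ additions. For $i<j<l$, the function $g_j-g_i$ is harmonic outside the $j$-th terminal set, and $g_l-g_j$ vanishes on it. So (17) applies to these two functions, with $a=3/\Lambda$.

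Halve the range of indices repeatedly. There are $O(\log T)$ generations of intervals, and $(1-3/\Lambda)^{-O(\log T)}\le2$. Hence, in each generation, the squared norms of the increments of $g_i$ sum to $O(\|f\|_U^2)$. In particular,

$$\sum_i\|g_i-g_{i-1}\|_U^2=O(\|f\|_U^2). \tag{18}$$

Each $g_i$ is $g_0$ plus at most one increment from each generation. As in the Rademacher–Menshov inequality, Cauchy–Schwarz gives

$$\sum_{u,w}c_{uw}\max_i\big(g_i(u)-g_i(w)\big)^2=O(\log^2T)\,\|f\|_U^2. \tag{19}$$

Let $v$ be the $i$-th added state. The walk from $v$ first meets the earlier terminals at $w$ with probability $\bar c_{vw}/\bar c_v$. So the outgoing half of its star satisfies

$$\sum_w\bar c_{vw}\big(f(v)-f(w)\big)^2=\bar c_v\big(f(v)-g_{i-1}(v)\big)^2+\bar c_v\operatorname{Var}_v, \tag{20}$$

where $\operatorname{Var}_v$ is the variance of $f$ at that meeting point. The first summand equals $\|g_i-g_{i-1}\|_U^2$.

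For the second, let $G$ be the inverse of the nonterminal block of $\mathcal E$ before $v$ is added. The walk from $v$ visits $u$ on average $G(v,u)c_u$ times, and $g_{i-1}$ is a martingale along it. Also $G(v,v)=1/\bar c_v$ and $G(v,u)=G(v,v)\psi_v^*(u)$. Here $\psi_v^*(u)$ is the probability that the reversed walk from $u$ reaches $v$ before the earlier terminals. Therefore

$$\bar c_v\operatorname{Var}_v=\sum_{u,w}\psi_v^*(u)\,c_{uw}\big(g_{i-1}(u)-g_{i-1}(w)\big)^2.$$

Each promotion adds $|\Omega|$ states, and long walks have probability at most $e^{-\Lambda/2}$. So Lemma 2 gives $\sum_v\psi_v^*(u)\le6|\Omega|\Lambda^5+1$ for every $u$. Summing (20) over $v$ and using (18) and (19) bounds the outgoing halves by $\tilde O(1)\|f\|_U^2$. The same argument for $\mathcal E^\top$ bounds the incoming halves. *qed.*

**Lemma 4.** *Consider a reduction of a tame pair of size at most $m$. Suppose it receives $O(k)$ requests and retirements, where $k=\lceil m/b\rceil$, and that these are independent of its random choices. With high probability, the following hold throughout.*

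*(a) $\|\tilde A-\mathrm{Sc}(A,K)\|_A\le\eta$ and $\|\tilde L+L_{\rm ret}-\mathrm{Sc}(L,K)\|_L\le\eta$, where $L_{\rm ret}$ is the Laplacian of the retired edges.*

*(b) The terms of $\tilde A$ only grow, and they have $L$-norm $\tilde O(1)$.*

*(c) The size of $(\tilde A,\tilde L)$ and its total number of changes are $\tilde O(k)$. The total time is $\tilde O(m\,b^{O(1)})$, with an absolute exponent on $b$.*

**Proof.** Condition on the sequence of terminals, which is independent of the samples. Lemma 2 gives $|K|=\tilde O(k)$. Fix a lift. We approximate its Schur complement within $2\gamma$ in $U$-norm, where $\gamma$ is an inverse power of $\log T$. By (8) and (11), a small enough $\gamma$ gives error $\eta/(2\kappa)$ in $L$-norm for $\tilde A$. This implies the first claim of (a).

*The initial complement.* Let $M,M'$ be within $1/4$ of $U$ in $U$-norm. For any terminal set, the difference of their Schur complements is $\check H^\top(M'-M)H'$, where $\check H$ belongs to $M^\top$ and $H'$ to $M'$. By (17),

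$$\|\mathrm{Sc}(M',\cdot)-\mathrm{Sc}(M,\cdot)\|_U\le2\|M'-M\|_U. \tag{21}$$

Mark each remaining state outside $K_0\times\Omega$ with probability $1/8$. Let $F$ consist of the marked states that send at most half their rate to marked states and receive at most half from them. By Markov's inequality, each of these remaining states joins $F$ with probability at least $1/16$. Eliminate $F$ by (F2), with accuracy $\gamma/(4\Lambda)$.

After $\Lambda$ rounds only $K_0\times\Omega$ remains, with high probability. Apply (21), with the appropriate Schur complement of $U$, to the error of each round. By induction, the accumulated error after $j$ rounds is at most $j\gamma/\Lambda$, and all matrices stay within $1/4$ of the corresponding complement of $U$. The result is Eulerian, has $\tilde O(k)$ edges, and has $U$-norm at most 2.

*The corners.* Ignore discarding for the moment. Mark each excursion at the first traversal of its earliest edge $e$ in the order. Its weight is $c_e$ times the probability that a sample of $e$ follows it. So the valid samples, each given weight $c_e/\rho$, have the excursion weights as their expectation.

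On a valid sample that is not discarded, any two states are joined by a path of at most $D'$ edges, each of rate at least $c_e$. Hence $\hat r\le8D'/c_e$, and $\lambda c_e\hat r/\rho\le1/D'$. A sample meets at most $D'$ new terminals. The intervals (9) are therefore disjoint subsets of $[0,1]$, and each sample contributes at most one corner.

By (5), the expected sum of the corners is the exact change of the Schur complement. Every valid sample satisfies $c_e\,r(u,v)\le2|V||\Omega|$ for all states $u,v$ on it. So discarding changes this expectation by at most $T^{O(1)}e^{-\Lambda/2}$ in $U$-norm.

After multiplication by $U^{+/2}$ on both sides, a sampled corner is a matrix $Y=\beta\,xx'^\top$ with $\beta(\|x\|^2+\|x'\|^2)\le1/\lambda$. Thus

$$\|Y\|\le1/\lambda,\qquad YY^\top+Y^\top Y\preceq\beta(xx^\top+x'x'^\top)/\lambda.$$

By (5), the matrices $\beta(xx^\top+x'x'^\top)$ have expected sum at most $U^{+/2}L_*U^{+/2}$. This has norm $\tilde O(1)$ by Lemma 3. So (F3) gives error at most $\gamma$ for a suitable $\lambda=\tilde O(1)$.

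Applying (F3) to the matrices $\beta(xx^\top+x'x'^\top)$ themselves shows that their sum has norm $\tilde O(1)$. A corner is a directed triangle minus an edge, and both have norm at most 3 relative to $L_{vu}+L_{vw}$. Hence the sampled triangles and the sampled edges each sum to an Eulerian Laplacian of $U$-norm $\tilde O(1)$. The map $M\mapsto J^\top MJ$ and transposition both preserve Eulerian Laplacians. Expanding the $\pm a_l$ in the $B_j$ with nonnegative coefficients gives (b).

The expected number of corners is at most $2\lambda\operatorname{tr}(U^+L_*)$. This is $\tilde O(k)$, because $L_*$ has rank at most $|K||\Omega|$ and $\|L_*\|_U=\tilde O(1)$. Chernoff's bound gives the same estimate with high probability.

*The network $\tilde L$.* A retired edge joins two terminals, so it is an excursion by itself and belongs to no other. The expectation of $\tilde L$ is therefore $\mathrm{Sc}(L,K)-L_{\rm ret}$, up to the same negligible bias. Each sampled edge has $L$-norm at most $1/\lambda$, and (F3) gives the second claim of (a).

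Initially $\tilde L$ has $O(\lambda|K_0|)$ edges in expectation. Every edge that appears when $v$ is promoted has $v$ as an end. So the expected number of later insertions is at most $2\lambda\operatorname{tr}(L^+L_*)=\tilde O(k)$. Apply Chernoff's bound at each promotion. Deletions are no more numerous than insertions and initial edges.

*Time.* Trails and validity depend only on the order in which edges are first traversed. As in [7], the next new edge of a walk can be drawn by solving for the exit distribution from the edges already used. A walk that is followed for at most $D$ vertices uses $O(D^2)$ distinct edges. It is therefore simulated in time $\tilde O(b^{O(1)})$.

There are $\tilde O(m\,b^{O(1)})$ trails and samples, and each is revised $O(D)$ times. Lists of the trails and samples through each vertex identify the ones to revise. *qed.*

We now turn to the estimates. All networks and lists of changes are independent of the noise, and we condition on them. For a random vector $x$ on some of the vertices, let $[\![x]\!]_t$ be the least $a$ such that

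$$\mathbb E\,(q^\top x)^2\le a^2\,q^\top\mathcal A_t^+q$$

for all contrasts $q$ supported on those vertices. This is a seminorm, and $[\![\mu_t-x^*]\!]_t\le1$. For $\tau\le t$ we have $\mathcal A_\tau\preceq\mathcal A_t$. Hence $[\![x]\!]_\tau\le[\![x]\!]_t$ for vectors on vertices present at step $\tau$.

A job has *distortion* $\vartheta$ if at every step

$$A_t\approx_\vartheta\mathrm{Sc}(\mathcal A_t,V_t),\qquad L_t\approx_\vartheta\mathrm{Sc}(\mathcal L_t,V_t),\qquad[\![x_t-\mu_t]\!]_t\le\vartheta. \tag{22}$$

For $\vartheta\le1/10$, the first two relations imply the spectral conditions in the definition of a tame pair. In the next two lemmas, linear systems are solved exactly and the conclusions of Lemma 4 are assumed.

**Lemma 5.** *If a job has size at most $m$ and distortion $\vartheta\le1/20$, and $\eta$ is small, then each child is a job of size $\tilde O(k)$ and distortion $\vartheta+O(\eta)$.*

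**Proof.** Let $\Delta=\tilde A-\mathrm{Sc}(A_\tau,K)$, and let $V'_t$ be the vertex set of the child. All changes since $\tau$ are supported on $V'_t$. Hence

$$A'_t=\mathrm{Sc}(A_t,V'_t)+\Delta,\qquad\|\Delta\|_{\mathcal A_t}\le\|\Delta\|_{\mathcal A_\tau}\le2\eta.$$

The same holds for $L'_t$, with $\mathcal L$ in place of $\mathcal A$. This proves the first two relations in (22).

The terms of the child are those of $\tilde A$ plus the growth of the parent's terms since $\tau$. They are Eulerian, they only grow, and they have norm $\tilde O(1)$. The size bound follows from Lemma 4(c), since a changed entry of $\tilde A$ changes $O(1)$ entries of $f'_t$.

The vector $A_\tau(x_t-x_\tau)=f_t-f_\tau-(A_t-A_\tau)x_t$ is supported on $K$. It therefore equals $\mathrm{Sc}(A_\tau,K)(x_t-x_\tau)$. Comparing with (10), the solution $x'_t$ of the child satisfies

$$A'_t(x'_t-x_t)=\Delta(x_\tau-x_t). \tag{23}$$

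Let $q$ be a contrast on $V'_t$ with $q^\top\mathcal A_t^+q=1$, and put $g=A_t'^+q$. The norm of $g$ with respect to $\mathrm{Sc}(\mathcal A_t,V'_t)$ is at most 2. So $q'=\Delta g$ is a contrast on $K$ with $q'^\top\mathcal A_\tau^+q'\le(4\eta)^2$.

By (23), $q^\top(x'_t-x_t)=q'^\top(x_\tau-x_t)$. On $K$ we have

$$[\![x_\tau-x_t]\!]_\tau\le[\![x_\tau-x^*]\!]_\tau+[\![x_t-x^*]\!]_t\le2(1+\vartheta)\le3.$$

Since $q'$ does not depend on the noise, $[\![x'_t-x_t]\!]_t\le12\eta$. *qed.*

**Lemma 6.** *For $\eta$ small in terms of $h$, the job of each block has size $\tilde O(bN)$ and distortion $O(\sqrt{h\eta})$.*

**Proof.** Each summary results from at most $h$ nested reductions. Each reduction has size bound $\tilde O(bN)$ and at most $N+2$ requests. By Lemma 4, each summary has size $\tilde O(N)$, and at most $bh$ summaries are stored.

Consider a summary $(A,L,f)$ obtained by $i$ nested reductions. We claim that:

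- $A$ and $L$ are within $\approx_{2i\eta}$ of the Schur complements of the sums (2) over its part of the run;
- $f$ is linear in the readings;
- $f-Ax^*$ is a linear function of the noise in that part, with covariance at most $e^{2i\eta}A$.

Raw data satisfy these claims with $i=0$. They are preserved by sums, because different parts have independent noise and share no eliminated vertex. Sums also preserve the norm bounds on the terms, by Cauchy–Schwarz.

Now reduce such a sum. On contrasts supported on $K$, the error $A^+f-x^*$ has covariance at most $e^{2i\eta}\mathrm{Sc}(A,K)^+$. Since $\tilde A\approx_{2\eta}\mathrm{Sc}(A,K)$, the vector $\tilde A(A^+f-x^*)$ has covariance at most $e^{2(i+1)\eta}\tilde A$. Together with Lemma 4(a), this proves the claim.

In the job of a block, $q^\top x_t$ is therefore a linear unbiased estimate of $q^\top x^*$. Its error variance is at most $e^{4h\eta}q^\top\mathcal A_t^+q$. By the Gauss–Markov theorem, $q^\top(x_t-\mu_t)$ is uncorrelated with the Kalman error. Hence $[\![x_t-\mu_t]\!]_t^2\le e^{4h\eta}-1$. *qed.*

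**Proof of Theorem.** By (A3), the requests that a reduction receives are independent of its own random choices. So the conclusions of Lemma 4 hold for all reductions, with probability at least $1-1/T$.

By Lemmas 5 and 6, every job has distortion $O(\sqrt{h\eta}+h\eta)$. Choose $\eta$ so that this is at most $\varepsilon/20$. The queried vertices belong to the job at depth $h$. Then (22) gives the first and third inequalities of (ii), with room to spare. The second follows from $[\![x_t-x^*]\!]_t\le1+\varepsilon/20$.

The algorithm computes $x_\tau$, and the vectors $A^+f$ in the summaries, only approximately. It uses Richardson iteration preconditioned with $L$. By (6) and (F1), this reaches relative error $T^{-C}$ in nearly linear time.

Each answer is obtained from the readings by a constant number of rounds of sums, products and solves, with matrices of norm $T^{O(1)}$. So it changes by at most $T^{O(1)-C}$ times the norm of the readings. By (A2), that norm has second moment $T^{O(1)}$, and $\Sigma\succeq T^{-O(1)}I$ for every query of two distinct points. For large $C$, the change is absorbed in the remaining slack. This proves (ii).

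For (i), consider one block, whose job has size $m=\tilde O(bN)$. By Lemma 5, its descendants at depth $i$ have size $\tilde O(1+m/b^i)$. There are at most $\min\{N,(b+1)^i\}$ of them, so their total size is $\tilde O(m)$.

Each job has at most $b+1$ epochs. By Lemma 4, the work at each depth below $h$ is $\tilde O(m\,b^{O(1)})$. At depth $h$, all jobs have size $\tilde O(1)$, and each step costs $\tilde O(1)$. At most $h$ summaries are formed after the block.

A block therefore costs $\tilde O(Nb^{C_0})$ time and space, for an absolute constant $C_0$. Only the summaries are kept from one block to the next, and there are $\lceil T/N\rceil$ blocks. Taking $\delta_0=\delta/(2C_0)$ proves (i). *qed.*
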